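\documentclass[reprint,aip,jcp]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Polynomial equivalence of activation functions in neuron product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron product state (NPS) expresses a wavefunction on $K$ spin-orbitals as a product of neurons $\phi(b+\vec w^T\vec n)$. Li, Zhao, and Zhang [arXiv:2511.04932] showed that, with exponentially many neurons, this ansatz is universal for a large class of activation functions $\phi$. We ask whether the choice of $\phi$ affects which states need only polynomially many neurons, and prove that among the standard sign-changing activation functions it does not. Any analytic $\phi$ that changes sign reproduces a cosine, hyperbolic tangent, sigmoid, ReLU, or similar neuron, to relative error $\epsilon$ in every amplitude, with a number of neurons polynomial in $K$ and $\ln(1/\epsilon)$. The bound is independent of the weights, and all signs and nodes are preserved. The construction also supplies the output coefficients that NPS lack, so that compact NPS are closed under reciprocals and fixed real powers. In addition, we show that a power of $K$ and a power of $\ln(1/\epsilon)$ are both unavoidable, and that the equivalence fails exponentially when no error is allowed.
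\end{abstract}

\maketitle

\section{Introduction}
A variational ansatz for the quantum many-body problem is useful when it describes the states of interest with far fewer parameters than the dimension of the Hilbert space. Universality does not decide this. Configuration interaction expansions and matrix product states are both universal, yet they compress very different states. The same issue arises for neural network quantum states\cite{carleo}, where each architecture comes in as many versions as there are activation functions.

Neuron product states (NPS)\cite{wu,li} are a simple setting in which to compare these versions. On occupation number vectors $\vec n\in\mathcal B^K=\{0,1\}^K$, an NPS with $N_h$ neurons and real parameters is
\begin{equation}
\Psi(\vec n)=\prod_{\alpha=1}^{N_h}\phi(\ell_\alpha(\vec n)),\quad
\ell_\alpha(\vec n)=b_\alpha+\vec w_\alpha^T\vec n .\label{eq:nps}
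\end{equation}
We call this a $\phi$-NPS. Apart from visible biases, $\phi(x)=1+e^x$ gives the restricted Boltzmann machine (RBM). Li, Zhao, and Zhang\cite{li} proved universality for $\tanh x$, for the function $\cos x$ used in Ref.~\onlinecite{wu}, and for general sign-changing analytic functions. They anticipated that the choice among these would matter in practice. Their constructions use at least about $2^K$ neurons, even if the target is a single neuron of another kind. This leaves a basic question open: can a state be compact for one activation function and exponentially expensive for another?

We show that for the usual activation functions it cannot. If $\phi$ is analytic and changes sign, and $\chi$ belongs to a wide class that we call tame, then every $\chi$-NPS with $N_h$ neurons agrees, up to normalization and relative error $\epsilon$, with a $\phi$-NPS having
\begin{equation}
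O\big(N_h[K\ln(KN_h/\epsilon)]^{13}\big)\label{eq:main}
\end{equation}
neurons. No assumption is made on the weights. Even $\phi(x)=x$ is sufficient.

This is not a consequence of approximation theory in one variable. A positive product of real affine functions on the solid cube $[0,1]^K$ is log-concave, so there no number of factors can approximate $1/(1+x_1)$ arbitrarily well. The obstacle is the one pointed out in Ref.~\onlinecite{li}: unlike a feedforward neural network (FNN), $\ln|\Psi|=\sum_\alpha\ln|\phi(\ell_\alpha)|$ has no output coefficients, and one neuron cannot be subtracted from another. We get around it by using the discreteness of $\mathcal B^K$ twice. For small weights, an identity lets the input weights act as output coefficients. For arbitrary weights, a recursion over the scales of $|\ell_\alpha|$ cancels at each scale the side effects of all finer scales.

We briefly relate this to earlier work. Universality results for RBM\cite{leroux,montufar} also require exponential size. The closest efficient construction is that of Martens \emph{et al.}\cite{martens}, who showed that small RBM can tabulate functions of $\sum_kn_k$. Rounding the weights and tabulating in that manner costs a power of $\|\vec w\|_1/\epsilon$ for a general neuron, whereas Eq.~\eqref{eq:main} is independent of $\vec w$ and polylogarithmic in $1/\epsilon$. Paul \emph{et al.}\cite{paul} obtain compact RBM at fixed infidelity when the Walsh expansion of $\ln\Psi$ is concentrated at low degree, which a single neuron need not satisfy. Di Sarra and Roudi\cite{disarra} find that the activation function strongly affects the interactions in \emph{random} RBM. For FNN, DasGupta and Schnitger\cite{dasgupta} proved equivalences between activation functions using linear combinations and extra layers, neither of which is available in Eq.~\eqref{eq:nps}. Our use of successively truncated weights is borrowed from the theory of threshold circuits\cite{hofmeister,hansen}.

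Section~\ref{sec:APS} treats the activation function $\phi(x)=x$ and introduces the main tools. Section~\ref{sec:NPS} passes to general $\phi$, and Sec.~\ref{sec:lower} gives lower bounds. The recursion over scales is the longest argument and is placed in the Appendix.

\section{Affine product states (APS)}\label{sec:APS}
Throughout, $K\ge2$ and $0<\epsilon\le1/2$. For real functions on $\mathcal B^K$ we write
\begin{equation}
F\approx_\epsilon F'\quad\text{if}\quad F=F'e^{\theta},\ \ \max_{\vec n}|\theta(\vec n)|\le\epsilon
\end{equation}
for some real $\theta$. Such functions have the same signs and zeros. Errors add when approximations are multiplied or chained. The relation survives projection onto a particle-number sector and multiplication by another wavefunction, and it implies that the normalized states are within distance $2(e^\epsilon-1)$.

An affine product state (APS) of size $m\ge1$ is a product of $m$ real affine functions of $\vec n$. Constants can be absorbed in a factor, and the size can be increased by inserting factors $1$. Let $C_\epsilon(F)$ be the least size of an APS $P$ with $F\approx_\epsilon P$.

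We call $\chi:\mathbb R\to\mathbb R$ \emph{elementary} with constant $\Lambda\ge2$ if, on each of the half-lines $x>0$ and $x<0$, either $\chi\equiv0$ or
\begin{equation}
\chi(x)=\pm e^{q(x)+g(x)}.\label{eq:elem}
\end{equation}
Here the sign is fixed on the half-line, $q$ is a real polynomial of degree at most two, and for each $x$ on the half-line the real function $g$ extends holomorphically to the disc $|z-x|<|x|/\Lambda$, with $|g(z)-g(x)|\le1$ there. The value $\chi(0)$ is arbitrary. We call $\chi$ \emph{tame} if it is a finite product of translates of elementary functions, or if it is analytic and periodic.

Equation~\eqref{eq:elem} holds whenever $\chi$ is holomorphic and nonzero in a thin sector around the half-line and $z(\chi'/\chi-q')$ is bounded there. Thus $\tanh$, $\arctan$, $\operatorname{erf}$, the sigmoid, $e^x$, $1+e^x$, softplus, ReLU, leaky ReLU, ELU, SiLU, GELU, and $\sgn$ are elementary. Polynomials and $\cos$ are tame. Powers $|\chi|^c$, $c\in\mathbb R$, are defined to be zero wherever $\chi$ is zero.

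\begin{theorem}\label{thm:elem}
If $\chi$ is elementary with constant $\Lambda$, then for every affine function $\ell$,
\begin{equation}
C_\epsilon(\chi(\ell))=O\big(\Lambda K^{12}\ln^{13}(K/\epsilon)\big),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{theorem}\label{thm:tame}
Let $\chi$ be tame, $\ell$ affine, and $c$ real. If $F=|\chi(\ell)|^c$ or $F=\sgn(\chi(\ell))|\chi(\ell)|^c$, then
\begin{equation}
C_\epsilon(F)=O\big((1+|c|)[K\ln(K/\epsilon)]^{13}\big),
\end{equation}
with an implied constant depending only on $\chi$.
\end{theorem}

Theorem~\ref{thm:elem} is proved in the Appendix. Here we establish four lemmas and deduce Theorem~\ref{thm:tame}. The first lemma concerns Jastrow factors.

\begin{lemma}\label{lem:jastrow}
If $q(\vec n)$ is a real polynomial of degree at most two, then $e^q$ is an APS of size $K^2$. If $q$ is affine, size $K$ suffices.
\end{lemma}

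\begin{proof}
The affine case follows from $e^{wn_k}=1+(e^w-1)n_k$. For $|t|<1$, the multilinear expansions of $\ln[1+t(n_i+n_j-1)]$ and $\ln[1+t(n_i-n_j)]$ contain $n_in_j$ with coefficients $\ln(1-t^2)$ and $-\ln(1-t^2)$. One factor per pair therefore matches the quadratic terms, and $K$ more correct the affine part.
\end{proof}

The next lemma places a different APS on each level set of an integer-valued affine function.

\begin{lemma}\label{lem:window}
Let $L$ be affine with integer coefficients, let $I$ be a nonempty finite set of integers, and put $G(x)=\prod_{a\in I}(x-a)$. Let $P_a$, $a\in I$, be APS of size $m$. For every $\eta>0$ there is a constant $\gamma>0$ such that
\begin{equation}
Q=\begin{cases}P_a&\text{where }L=a\in I,\\
\gamma\,G(L)^m&\text{where }L\notin I\end{cases}\label{eq:window}
\end{equation}
satisfies $C_\eta(Q)\le|I|m$.
\end{lemma}

\begin{proof}
Write $P_a/G'(a)^m=\prod_{t=1}^m\ell_{a,t}$ and consider
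\begin{equation}
P=\tau^{-m}\prod_{a\in I}\prod_{t=1}^m(L-a+\tau\ell_{a,t}),\quad\tau>0 .
\end{equation}
Where $L=a\in I$, the factors with index $a$ give $\tau^mP_a/G'(a)^m$ and the others give $G'(a)^m(1+O(\tau))$. Elsewhere $P=\tau^{-m}G(L)^m(1+O(\tau))$. Since $\mathcal B^K$ is finite, a small $\tau$ gives the claim with $\gamma=\tau^{-m}$.
\end{proof}

We refer to the second line of Eq.~\eqref{eq:window} as the \emph{tail}. It is absent if $I$ contains all values of $L$.

Products of real linear factors cannot approximate a general analytic function, but they can approximate a fixed background times any small analytic perturbation. The construction is the classical one behind the Bernstein--Szeg\H{o} polynomials\cite{szego}. Put $\psi(u)=2u/(1+u^2)$.

\begin{lemma}\label{lem:roots}
Let $s\ge2$ be an integer and $r=1-1/s$. Let $\beta$ be holomorphic on $|u|\le r$, real for real $u$, and bounded there by $1/(20s)$. There are real $t_1,\dots,t_s$ such that, for real $|u|\le1/8$,
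\begin{equation}
\frac{e^{\beta(u)}}{(1+u^2)^s}\approx_{4^{-s}}
e^{\beta(0)}\prod_{j=1}^s\big(1-\psi(u)\cos t_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(u)=e^{\beta(u)-\beta(0)}=\sum_kf_ku^k$, so that $f_0=1$ and $|f-1|\le1/(5s)$ on the disc. Cauchy's estimate gives $|f_k|\le r^{-k}/(5s)$ for $k\ge1$. Since $r^{-s}\le4$, we have $\sum_{k=1}^{s-1}|f_k|<1$. The polynomial
\begin{equation}
A(u)=\sum_{k=0}^{s-1}f_k(u^k+u^{2s-k})
\end{equation}
is real and monic of degree $2s$. The function $e^{-ist}A(e^{it})=2\sum_{k<s}f_k\cos((s-k)t)$ has sign $(-1)^j$ at $t=\pi j/s$, $j=0,\dots,s$, and hence has $s$ zeros $t_j\in(0,\pi)$. The points $e^{\pm it_j}$ are then all the roots of $A$, which gives
\begin{equation}
A(u)=(1+u^2)^s\prod_{j=1}^s\big(1-\psi(u)\cos t_j\big).
\end{equation}
For real $|u|\le1/8$ we have $|u|/r\le1/4$, so
\begin{equation}
|A-f|\le\frac{4}{15s}\,4^{-s}+2\cdot8^{-s-1}<\frac{4^{-s}}5 .
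\end{equation}
As $f\ge0.9$, it follows that $|\ln(A/f)|\le4^{-s}$.
\end{proof}

On $\mathcal B^K$ the background can be removed. For $0<\eta<1$ define
\begin{equation}
s=\lceil\log_2(4K/\eta)\rceil,\qquad D=80Ks^4 .\label{eq:sD}
\end{equation}

\begin{lemma}\label{lem:small}
Let $g$ be holomorphic on $|z|<1$, real for real $z$, and bounded by $1$. Let $\lambda=\sum_kw_kn_k$ with all $|w_k|\le1$. Then $C_\eta(e^{g(\lambda/D)})\le2Ks$.
\end{lemma}

\begin{proof}
On $|u|\le r=1-1/s$ we have $|u|\le|\psi(u)|<s$ and $|\ln(1+u^2)|\le\ln s$. The function
\begin{equation}
h(u)=\frac{g(\psi(u)/s)-g(0)+Ks\ln(1+u^2)}{\psi(u)}
\end{equation}
is holomorphic on this disc, since its numerator vanishes at $u=0$. By the maximum principle, $|h|\le2(2+Ks\ln s)\le4Ks^2$. Hence $\beta_k=sw_kh/D$ satisfies $|\beta_k|\le1/(20s)$.

Let $u=u(\vec n)$ be the real solution of $\psi(u)=s\lambda(\vec n)/D$ with $|u|\le sK/D\le1/8$. Then $\sum_kn_k\beta_k(u)=\psi(u)h(u)$, and we obtain the exact identity
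\begin{equation}
\prod_{k=1}^K\frac{e^{n_k\beta_k(u)}}{(1+u^2)^s}=e^{g(\lambda/D)-g(0)} .\label{eq:identity}
\end{equation}
Because $\psi(u(\vec n))$ is affine in $\vec n$, Lemma~\ref{lem:roots} approximates the $k$th factor by an APS of size $s$ where $n_k=0$ (take $\beta=0$), and by another where $n_k=1$ (take $\beta=\beta_k$). Lemma~\ref{lem:window} with $L=n_k$ joins them into an APS of size $2s$, with total error $2\cdot4^{-s}$. The product over $k$ has size $2Ks$ and error $2K4^{-s}\le\eta$.
\end{proof}

We can now prove Theorem~\ref{thm:tame}.

\begin{proof}
If $\chi$ is elementary with constant $\Lambda$, the Schwarz lemma shows that $|\chi|^c$ and $\sgn(\chi)|\chi|^c$ are elementary with constant $\Lambda\max(1,|c|)$. Theorem~\ref{thm:elem} thus covers finite products of translates.

Let $\chi\not\equiv0$ be analytic with period $T$. Reducing $b$ and the $w_k$ into $[0,T)$ leaves $\chi(\ell)$ unchanged and puts the values of $\ell$ in $J=[0,(K+1)T]$. Fix $0<\rho<1$ such that $\chi$ is holomorphic and has only real zeros on the strip $|\mathrm{Im}\,z|\le\rho$. Let $z_i$ be the $O(K)$ zeros within distance $2$ of $J$, counted with multiplicity. On the $\rho$-neighborhood of $J$,
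\begin{equation}
\chi(z)=\pm e^{g(z)}\prod_i(z-z_i),\label{eq:periodic}
\end{equation}
with $g$ holomorphic and real on the real axis. Moreover $|g'|=O(K)$ there. Indeed, by periodicity, $\chi'/\chi$ is bounded once its pole at the nearest zero is subtracted, and distinct zeros are uniformly separated.

The linear factors in Eq.~\eqref{eq:periodic} contribute $O(K)$ elementary neurons to $F$, which together obey the claimed bound. It remains to treat $e^{cg(\ell)}$. Choose $r_0\le\rho$ with $1/r_0=O((1+|c|)K)$ such that $|cg(z)-cg(x)|\le1$ for $x\in J$ and $|z-x|<r_0$. Take $\eta=\epsilon/4$ in Eq.~\eqref{eq:sD} and write
\begin{equation}
\ell=b+\frac{r_0}{D}(L+\lambda),\quad L=\sum_k\lfloor Dw_k/r_0\rfloor n_k ,
\end{equation}
where $\lambda$ has weights in $[0,1)$. On a nonempty level set $L=a$, put $x_a=b+r_0a/D\in J$ and apply Lemma~\ref{lem:small} to $z\mapsto cg(x_a+r_0z)-cg(x_a)$. There are at most $1+KDT/r_0$ such sets. Lemma~\ref{lem:window} joins them without a tail, giving $C_{\epsilon/2}(e^{cg(\ell)})=O((1+|c|)K^4s^5)$.
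\end{proof}

Remarks: For a periodic neuron $\chi(\ell)$ itself, the linear factors in Eq.~\eqref{eq:periodic} are already affine. The Appendix is then not needed, and the bound improves to $O(K^4\ln^5(K/\epsilon))$.

\section{Neuron product states (NPS)}\label{sec:NPS}
We say that $\phi$ \emph{crosses zero} if there is a point $x_0$ with $\phi(x_0)=0$ and
\begin{equation}
\phi(x_0\pm t)=\gamma_\pm t^{p_\pm}(1+o(1)),\quad t\downarrow0,\label{eq:cross}
\end{equation}
where $p_\pm>0$ and $\gamma_+\gamma_-<0$. Nothing is required of $\phi$ away from $x_0$. An analytic function on $\mathbb R$ that takes both signs has a zero of odd order and hence crosses zero. So does leaky ReLU.

\begin{theorem}\label{thm:nps}
Suppose that $\phi$ crosses zero and $\chi$ is tame. For arbitrary affine $\ell_\alpha$ and real $c_\alpha$, let
\begin{equation}
\Psi=\prod_{\alpha=1}^{N_h}\sgn(\chi(\ell_\alpha))\,|\chi(\ell_\alpha)|^{c_\alpha}.
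\end{equation}
There are a constant $\mathcal N\ne0$ and a $\phi$-NPS $\Phi$ with
\begin{equation}
O\Big([K\ln(KN_h/\epsilon)]^{13}\sum_\alpha(1+|c_\alpha|)\Big)
\end{equation}
neurons such that $\Psi\approx_\epsilon\mathcal N\Phi$. The implied constant depends only on $\phi$ and $\chi$.
\end{theorem}

\begin{proof}
Put $p=p_++p_-$. For any affine $\ell$, Eq.~\eqref{eq:cross} gives
\begin{equation}
\phi(x_0+\tau\ell)\phi(x_0-\tau\ell)=\gamma_+\gamma_-\tau^p|\ell|^p(1+o(1))\label{eq:pair}
\end{equation}
on $\mathcal B^K$ as $\tau\downarrow0$, including at the zeros of $\ell$. If $F\ge0$ and $F^{1/p}\approx_\eta\prod_t\ell_t$, then $F\approx_{p\eta}\prod_t|\ell_t|^p$. Therefore $2C_\eta(F^{1/p})$ neurons represent $F$, up to a constant, with error $2p\eta$. By Theorem~\ref{thm:tame}, this handles each modulus $|\chi(\ell_\alpha)|^{c_\alpha}$.

The range of $\ell_\alpha$, after reduction of the weights in the periodic case, splits into $O(K)$ points and intervals on which $\sgn\chi$ is constant. Wherever it is nonzero, $\sgn\chi(\ell_\alpha)$ is thus equal to $\pm\prod_i\sgn(\ell_\alpha-t_i)$, with $O(K)$ thresholds $t_i$ that are not values of $\ell_\alpha$. Fix one $\ell'=\ell_\alpha-t_i$. For small $\tau$,
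\begin{equation}
\sgn\ell'\approx_\eta\sgn(\gamma_+)\,\phi(x_0+\tau\ell')\,\chi_\tau(\ell'),
\end{equation}
where $\chi_\tau(x)=|\gamma_\pm|^{-1}|\tau x|^{-p_\pm}$ for $\pm x>0$ and $\chi_\tau(0)=1$. The positive function $\chi_\tau^{1/p}$ is elementary with a constant independent of $\tau$, since $\tau$ enters only the polynomial $q$ in Eq.~\eqref{eq:elem}. By Theorem~\ref{thm:elem} and Eq.~\eqref{eq:pair}, each threshold costs $O(K^{12}\ln^{13}(K/\eta))$ neurons.

Altogether $O(KN_h)$ approximations are multiplied. Taking $\eta$ to be a small constant times $\epsilon/(KN_h)$ completes the proof.
\end{proof}

Remarks: (1) Setting all $c_\alpha=1$ gives Eq.~\eqref{eq:main}. Any two tame functions that cross zero, such as $x$, $\cos x$, $\tanh x$, and GELU, therefore simulate each other with polynomial overhead, even at exponentially small error. If $\phi$ does not take both signs, no $\phi$-NPS does. Hence \emph{an analytic activation function on $\mathbb R$ simulates all tame ones efficiently if and only if it changes sign}. This is the polynomial-size counterpart of Theorem 4 of Ref.~\onlinecite{li}.

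(2) Setting all $c_\alpha=-1$ represents the reciprocal of an NPS on its support. Taking $\chi=e^\sigma$, with $\sigma$ the sigmoid, $\tanh$, softplus, or ReLU, represents $\exp[\sum_\alpha c_\alpha\sigma(\ell_\alpha)]$. The output coefficients of an FNN for $\ln\Psi$ are thus restored, with either sign, at a cost linear in their magnitude.

(3) Since $2\cos x=e^{-ix}(1+e^{2ix})$, the complex RBM of Ref.~\onlinecite{carleo} simulates every tame NPS within the bound \eqref{eq:main}.

\section{Lower bounds}\label{sec:lower}
We next examine which features of Theorem~\ref{thm:nps} are necessary. Let $M_\epsilon(F)$ be the least number of neurons in a $\phi$-NPS $\Phi$ with $F\approx_\epsilon\mathcal N\Phi$ for some constant $\mathcal N$.

\begin{theorem}\label{thm:lower}
Let $\phi=\tanh$ in statement 1, and $\phi=\tanh$ or $\cos$ in the others.
\begin{enumerate}
\item The neuron $F=\cos(\pi\sum_kn_k)$ has $M_\epsilon(F)=\Omega(\sqrt K)$.
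\item There is an analytic periodic $\chi$ such that, for all small $\epsilon$ and all $K\ge\log_2\ln(1/\epsilon)$, some $\chi$-neuron has $M_\epsilon=\Omega(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$.
\item For each $K$, some $\arctan$ neuron has $M_\epsilon\ge(2^K-1)/(K+1)$ for all sufficiently small $\epsilon$.
\item For the analytic function $\chi(x)=\sin(e^x)$, some $\chi$-neuron has $M_{1/2}=\Omega(2^K/K^2)$.
\end{enumerate}
\end{theorem}

Thus the overhead must grow with both $K$ and $\ln(1/\epsilon)$, there is no polynomial bound free of $\epsilon$ even for standard activation functions, and tameness cannot be replaced by analyticity. We use the following form of Warren's theorem\cite{warren,goldberg}.

\begin{lemma}[Warren's bound]
For $N\ge\nu$, a list of $N$ real polynomials of degree at most $\Delta$ in $\nu$ variables takes at most $(8e\Delta N/\nu)^\nu$ sign patterns in $\{-1,0,1\}^N$.
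\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For statement 1, $F$ changes sign along each of the $K2^{K-1}$ edges of the hypercube, so each edge is cut by a hyperplane $\ell_\alpha=0$. One hyperplane cuts at most $\lceil K/2\rceil\binom{K}{\lceil K/2\rceil}=O(\sqrt K\,2^K)$ edges\cite{oneil}, which gives the bound.

For the rest, replace each weight or bias $w$ by $e^{2w}$ if $\phi=\tanh$, and by $\tan(w/2)$ if $\phi=\cos$. The latter parametrizes a dense subset, which is enough below. With $M$ neurons, the amplitudes of $\mathcal N\Phi$ become ratios of polynomials of degree at most $2\nu$ in $\nu=M(K+1)+1$ variables, with positive denominators. States with fewer neurons are included by adding constant neurons.

For statement 2, let $\chi(x)=\sum_{k\ge1}\xi_k2^{-k}\sin kx$, with $\xi_k$ independent and uniform in $[0,1]$. Put $d=2^K$. One $\chi$-neuron, with weights proportional to powers of two, has amplitudes $v_j=\chi(\pi j/(d+1))\in[-1,1]$, $j=1,\dots,d$. The matrix $[\sin(\pi jk/(d+1))]_{j,k\le d}$ has determinant of modulus $((d+1)/2)^{d/2}\ge1$. Conditioning on the $\xi_k$ with $k>d$ shows that $\vec v$ has probability density at most $2^{d(d+1)/2}$.

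Let $\delta=4^{-d}$ and take the largest $M$ with $\nu\le d/2$. Comparing each amplitude with the multiples of $\delta$ in $[-2,2]$ involves at most $5d/\delta$ polynomials. By Warren's bound, the vectors $\mathcal N\Phi$ in $[-2,2]^d$ lie in at most $(220d/\delta)^{d/2}$ boxes of side $\delta$. The probability that $\vec v$ is within $\delta$ of one of them in every coordinate is at most
\begin{equation}
\Big(\frac{220d}{\delta}\Big)^{d/2}(3\delta)^d\,2^{d(d+1)/2}=(3960\,d\,2^{-d})^{d/2}.
\end{equation}
This is summable over $K$. Almost surely, for all large $K$, an error $\epsilon\le\delta/2$ therefore forces $M>(d/2-1)/(K+1)$. Given a small $\epsilon$, use the largest number of orbitals for which $\epsilon\le\delta/2$. Then $d=\Theta(\ln(1/\epsilon))$ and $d\le\ln(1/\epsilon)$. Any further orbitals receive weight zero, and fixing their occupations preserves the bound.

For statement 3, take the largest $M$ with $\nu<2^K$. The amplitudes are algebraically dependent, so a nonzero polynomial $\mathcal P$ vanishes on all vectors $\mathcal N\Phi$ and on their limits. The weights $w_k=2^{k-1}$ give the vector $\vec v(b)=(\arctan(b+j))_{j=0}^{2^K-1}$. Suppose that $\mathcal P(\vec v(b))=0$ for all real $b$. Analytic continuation around $b=-j+i$ shifts coordinate $j$ by $\pm\pi$ and fixes the others. Then $\mathcal P$ vanishes on a translate of $\pi\mathbb Z^{2^K}$, which is impossible. Hence some $\vec v(b)$ is not such a limit.

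For statement 4, let $e^{w_k}$ be the square root of the $k$th prime. The numbers $e^{\vec w^T\vec n}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, varying $b$ makes $\sin(e^be^{\vec w^T\vec n})$ take all $2^{2^K}$ strict sign patterns. Either $\nu>2^K$, or Warren's bound requires $(16e\,2^K)^\nu\ge2^{2^K}$. In both cases $M=\Omega(2^K/K^2)$.
\end{proof}

\section{Conclusion}
The states that real NPS of polynomial size approximate form a single class for all tame activation functions that cross zero, and plain products of affine functions already generate it. A compact representation or a superpolynomial lower bound established for one of these functions, with unrestricted weights, holds for all of them. Because our error is relative, the same is true when the NPS serves as a correlator for another ansatz.

These statements concern representation only. The exponent $13$ has not been optimized, and the constructions use parameters on widely separated scales, so the activation function may still matter greatly for variational optimization. We leave open the true exponents, and whether $\cos$ and $\tanh$ simulate each other with a polynomial overhead independent of $\epsilon$.

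\section*{Appendix: Proof of Theorem \ref{thm:elem} for neurons with arbitrary weights}
For large weights, $\ell$ has too many level sets to tabulate. We instead apply Lemma~\ref{lem:window} in a sequence of growing windows around the hyperplane $\ell=0$, using a coarser truncation of $\ell$ in each. Every window leaves a tail that the later ones must cancel. The point is that, for wide enough windows, a tail is nearly the exponential of an affine function on each later level set. The cost of cancelling it is then independent of the number of factors that produced it, and the sizes do not compound.

\subsection{Truncated weights and occupied scales}
For $\ell=b+\vec w^T\vec n$ and $j\in\mathbb Z$, define
\begin{equation}
L_j=\lfloor b/2^j\rfloor+\sum_k\lfloor w_k/2^j\rfloor n_k .
\end{equation}
Then, for $i\le j$,
\begin{equation}
\ell=2^j(L_j+\rho_j),\quad L_i=2^{j-i}(L_j+\rho_{ij}),\label{eq:trunc}
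\end{equation}
where $\rho_j$ and $\rho_{ij}$ are affine with all $K+1$ coefficients in $[0,1)$. The affine function $\Delta_j=L_j-2L_{j+1}$ has coefficients in $\{0,1\}$ and values in $\{0,\dots,K+1\}$.

For an integer $R\ge10(K+1)$, define windows and shells by
\begin{equation}
W_j=\{\vec n:|L_j(\vec n)|\le R\},\quad S_j=W_{j+1}\setminus W_j .
\end{equation}
On $W_j$ we have $|L_{j+1}|\le(R+K+1)/2\le R$, so $W_j\subseteq W_{j+1}$. By Eq.~\eqref{eq:trunc}, $W_j=\{\ell=0\}$ for very negative $j$ and $W_j=\mathcal B^K$ for large $j$. The set $\{\ell=0\}$ and the shells thus partition $\mathcal B^K$.

Few shells are occupied. The following lemma is a weak form of a result of Goemans on geometrically decreasing subset sums\cite{radzik}, and we include its proof.

\begin{lemma}\label{lem:scales}
Let $t=\lceil\log_2(K+2)!\rceil+1$. For every $\ell$ and $R$, the number of nonempty shells is at most $B=4(K+1)t=O(K^2\ln K)$.
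\end{lemma}

\begin{proof}
On $S_j$ we have $R<|L_j|\le2R+K+1$, so $R/2<|\ell|/2^j<4R$. Each value of $\lfloor\log_2|\ell|\rfloor$ therefore occurs in at most four shells, and it suffices to show that there are at most $(K+1)t$ such values.

Otherwise, taking every $t$th value gives $\vec n_0,\dots,\vec n_{K+1}$ with $|\ell(\vec n_i)|>(K+2)!\,|\ell(\vec n_{i+1})|>0$. The $K+2$ vectors $(1,\vec n_i)\in\{0,1\}^{K+1}$ are linearly dependent. By Cramer's rule they satisfy a nontrivial relation with integer coefficients $|a_i|\le(K+1)!$, and so $\sum_ia_i\ell(\vec n_i)=0$. But the first nonzero term exceeds the sum of the moduli of all later terms, a contradiction.
\end{proof}

\subsection{Recursive cancellation of the tails}
Put $\eta=\epsilon/[2B(B+2)]$ and take $s$ and $D$ from Eq.~\eqref{eq:sD}. Thus $\ln K\le s=O(\ln(K/\epsilon))$.

\begin{lemma}\label{lem:glue}
Let $m_0$ and $R_0$ be positive integers. Suppose that on $\{\ell=0\}$, and on each level set $\{L_j=a\}$ with $|a|>R_0$, the function $F$ agrees to error $\epsilon/2$ with some APS of size $m_0$. Define
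\begin{align}
m&=(K+2)\,[m_0+BK(2s+1)],\label{eq:m}\\
R&=\max(R_0,\,12mD^2).\label{eq:R}
\end{align}
Then $C_\epsilon(F)\le B(2R+1)m$.
\end{lemma}

\begin{proof}
Use the windows with this $R$, and put $G(x)=\prod_{v=-R}^R(x-v)$. Let $\tilde F\approx_{\epsilon/2}F$ be the function equal to the given APS on $\{\ell=0\}$ and on each set $S_j\cap\{L_j=a\}$. If every shell is empty, there is nothing to prove. Otherwise we go through the nonempty shells in increasing order and construct functions
\begin{equation}
Q_j=\begin{cases}
1&\text{on }W_j,\\
\tilde F\big/\prod_{i<j}Q_i&\text{on }S_j,\\
\gamma_jG(L_{j+1})^m&\text{outside }W_{j+1},
\end{cases}\label{eq:Q}
\end{equation}
with $\gamma_j>0$, such that
\begin{equation}
C_{(B+2)\eta}(Q_j)\le(2R+1)m.\label{eq:Qcost}
\end{equation}
Products run over nonempty shells. For the first of these, $W_j=\{\ell=0\}$, and we replace the value $1$ by $\tilde F$. The division is legitimate, since on $S_j$ each earlier $Q_i$ equals its nonzero tail. Each later $Q_i$ equals $1$ there, so $\prod_jQ_j=\tilde F$ everywhere. The lemma therefore follows from Eq.~\eqref{eq:Qcost} and Lemma~\ref{lem:scales}.

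To prove Eq.~\eqref{eq:Qcost}, we first invert one earlier tail on one level set. Fix $i<j$ and an integer $a$ with $|a|>R$. We claim that on $\{L_j=a\}$ the function $1/Q_i$ agrees to error $\eta$ with an APS of size $K(2s+1)$.

If $i+1=j$, then $Q_i$ is a nonzero constant on this set. If $i+1<j$, write $\rho_{i+1,j}=\rho^0+\lambda$, with constant term $\rho^0\in[0,1)$ and linear part $\lambda$. By Eq.~\eqref{eq:trunc}, for $|v|\le R$,
\begin{equation}
L_{i+1}-v=2^{j-i-1}(y_v+\lambda),
\end{equation}
where $y_v=a+\rho^0-2^{i+1-j}v$ satisfies $|y_v|\ge R/2$. Hence $1/Q_i$ is a constant multiple of
\begin{equation}
\prod_v\Big(1+\frac{\lambda}{y_v}\Big)^{-m}
=\exp\Big(-\sum_v\frac{m\lambda}{y_v}\Big)\,e^{g(\lambda/D)},\label{eq:invert}
\end{equation}
with
\begin{equation}
g(z)=m\sum_{v=-R}^R\Big[\frac{Dz}{y_v}-\ln\Big(1+\frac{Dz}{y_v}\Big)\Big].
\end{equation}
For $|z|<1$ we have $|Dz/y_v|\le2D/R\le1/2$. Using $|\zeta-\ln(1+\zeta)|\le|\zeta|^2$ for $|\zeta|\le1/2$, and then Eq.~\eqref{eq:R}, we find
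\begin{equation}
|g(z)|\le m(2R+1)\frac{4D^2}{R^2}\le\frac{12mD^2}{R}\le1 .
\end{equation}
The first factor on the right of Eq.~\eqref{eq:invert} has size $K$ by Lemma~\ref{lem:jastrow}, however large its exponent is. The second has size $2Ks$ and error $\eta$ by Lemma~\ref{lem:small}. This proves the claim.

There are fewer than $B$ earlier tails. Thus for each integer $a$ there is an APS $H_a$ of size $m_0+BK(2s+1)$ that agrees with the values required by Eq.~\eqref{eq:Q} on $W_{j+1}\cap\{L_j=a\}$, to error $B\eta$. For $|a|\le R$ this set lies in $W_j$, and we simply take $H_a=1$, or the APS given for $\{\ell=0\}$ at the first step.

It remains to join the $H_a$. For each integer $|v|\le R$, apply Lemma~\ref{lem:window} with $L=\Delta_j$ and $I=\{0,\dots,K+1\}$, assigning $H_{2v+d}$ to the level $\Delta_j=d$. There is no tail, and we obtain an APS $P_v$ of size $m$. Since $L_j=2L_{j+1}+\Delta_j$, it has the required values on $\{L_{j+1}=v\}$ to error $(B+1)\eta$. Now apply Lemma~\ref{lem:window} to the $P_v$, with $L=L_{j+1}$ and $I=\{-R,\dots,R\}$. This produces the tail in Eq.~\eqref{eq:Q}, fixes $\gamma_j$, and proves Eq.~\eqref{eq:Qcost}.
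\end{proof}

\subsection{Completion of the proof}
Let $\chi$ be elementary with constant $\Lambda$. We verify the hypothesis of Lemma~\ref{lem:glue} for $F=\chi(\ell)$, with $R_0=\lceil\Lambda D\rceil$ and $m_0=K^2+2Ks$. On $\{\ell=0\}$, $F$ is constant. On $\{L_j=a\}$ with $|a|>R_0$, Eq.~\eqref{eq:trunc} gives $\ell=x+2^j\lambda$, where $\lambda$ is linear with weights in $[0,1)$ and the constant $x$ satisfies $|x|\ge2^j\Lambda D$. In particular, $\ell$ has the sign of $x$ there. Either $F=0$ on this set, or Eq.~\eqref{eq:elem} gives
\begin{equation}
F=\pm e^{g(x)}\,e^{q(\ell)}\,e^{\tilde g(\lambda/D)},
\end{equation}
where $\tilde g(z)=g(x+2^jDz)-g(x)$ is holomorphic and bounded by $1$ on $|z|<1$. Lemmas~\ref{lem:jastrow} and \ref{lem:small} supply an APS of size $m_0$ with error $\eta\le\epsilon/2$.

Finally, $B=O(K^2s)$, so Eqs.~\eqref{eq:m} and \eqref{eq:R} give $m=O(K^4s^2)$ and $R=O(\Lambda K^6s^{10})$. Therefore
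\begin{equation}
C_\epsilon(\chi(\ell))\le B(2R+1)m=O(\Lambda K^{12}s^{13}),
\end{equation}
which proves Theorem~\ref{thm:elem}.

\end{document}
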